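\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Ly}{\mathcal{L}}

\begin{document}
\title{A Short Convergence Proof for Online Off-Policy Inverse
Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof is given of the convergence theorem of Li, Cao,
Liu and Xie for online inverse reinforcement learning (IRL) in the linear
quadratic setting. Their algorithm takes one full Nesterov--Todd (NT) step per
noisy off-policy sample. The theorem says that the iterates stay near a moving
central path, so that the duality gap after $k$ steps is $\mathcal{O}(1/k)$. Our
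proof uses two properties of the gradient of the loss: it is a monotone affine
function of the cost matrix, and it is Lipschitz in the estimated model. It
needs a lower signal-to-noise ratio (SNR) than the original. We also show that
one hypothesis of the printed theorem can never be met. We therefore prove the
result under a satisfiable condition on the barrier parameter, and recover the
original conclusion, with the original constants, after an initial period.
Such a period is shown to be unavoidable.
\end{abstract}

\section{INTRODUCTION}
\IEEEPARstart{I}{nverse} reinforcement learning asks which cost function makes
an observed policy optimal. For the linear quadratic regulator (LQR), the
question goes back to Kalman \cite{Kalman}. When the dynamics are unknown, it
has to be answered from data. Recent approaches include convex programs built
from a batch of samples \cite{Nguyen} and off-policy inverse policy iteration
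\cite{Du}.

If the samples arrive one at a time, a recursive estimator is preferable. Zhao
\emph{et al.} \cite{Zhao} gave such a method for the forward LQR problem, and
Li, Cao, Liu and Xie \cite{Li} gave one for the inverse LQR (ILQR) problem. The
latter applies one full NT step \cite{NT} to a convex quadratic semidefinite
program whose coefficients change with every sample. Full NT steps are well
understood for a fixed linear \cite{deKlerk} or convex quadratic
\cite{Achache,Daili} program, and time-varying interior-point methods have been
studied in continuous time \cite{Fazlyab}. The main result of \cite{Li}, its
Theorem~2, states that a neighborhood of the moving central path is invariant.
The sublinear rate \cite[Proposition~9]{Li} follows from it.

The proof in \cite{Li}, which is the only one known to us, works with four
coupled matrix variables. It solves the Newton system by symmetric Kronecker
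products and adapts a continuation argument for feasibility from
\cite{deKlerk}. It then invokes a robust stability theorem, perturbs two
cascaded Lyapunov equations in turn, and bounds the iterates through a level
set of the barrier function and the Lambert $W$-function.

We keep the plan of \cite{Li}, which is to treat a new sample as a perturbation
that the next NT step absorbs, and simplify its execution as follows.
\begin{itemize}
\item The update is written as one equation in the cost matrix. Monotonicity of
the gradient gives its solvability, the feasibility of the step and the
quadratic estimate in a single lemma. It also bounds the iterates by one
inequality. Neither the barrier function nor the existence of the central path
is used.
\item One quadratic Lyapunov function serves all estimated models. It gives
their stability and a Lipschitz bound for the gradient together, and the SNR
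thresholds $2\hat\sigma/\zeta$ and $\tau_2$ of \cite{Li} are no longer needed.
\item The statement is repaired. As printed, \cite[Theorem~2]{Li} is vacuously
true. We prove a version whose hypotheses can be met and derive from it the
conclusion of \cite{Li} with the constants given there.
\end{itemize}

The individual tools are classical. Lemma~\ref{lem:NT} condenses the scaled
analysis of \cite{deKlerk,Achache,Li}, and its polarization estimate is the one
in \cite[Proposition~7]{Li}. Reading feasibility off the length of the scaled
step is the usual Dikin ellipsoid argument; see, e.g., \cite{Papp}. Bounding a
feasible pair against a Slater point is standard for monotone complementarity
problems \cite{Kojima}. Lemma~\ref{lem:lip} combines quadratic stability
\cite{Boyd} with a resolvent estimate of the kind used in \cite{Fazel}.

Section~\ref{sec:prob} describes the algorithm, and Section~\ref{sec:conv}
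contains the whole convergence proof. Section~\ref{sec:orig} relates it to the
printed theorem. An example is given in Section~\ref{sec:ex}, and
Section~\ref{sec:con} concludes.

\textit{Notations:} We write $\norm{\cdot}$ for the Euclidean or Frobenius norm,
$\norm{\cdot}_2$ for the spectral norm, $\ip{\cdot}{\cdot}$ for the trace inner
product and $\underline\sigma$ for the least singular value. The symmetric
$n\times n$ matrices form $\mathbb S^n$, ordered by $\succeq$, and
$\overline M=\frac12(M+M^\top)$. A matrix is stable if its spectral radius is
below one. A map $G:\mathbb S^n\to\mathbb S^n$ is monotone if
$\ip{G(Q)-G(Q')}{Q-Q'}\ge0$ for all $Q,Q'$.

\section{Problem Formulation}\label{sec:prob}
The setting is that of \cite{Li}. Data are generated by
\[
x_{k+1}=Ax_k+Bu_k+w_k,\qquad \norm{w_k}\le\kappa,
\]
where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and $(A,B)$ is controllable and
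unknown. Given a stabilizing expert feedback $u=-\bar Kx$, one seeks
$Q\succeq0$ for which it is optimal under the stage cost
$x^\top Qx+\norm u^2$. Put $z_k=[x_k^\top~u_k^\top]^\top$ and
$X_{1,t}=[x_1\cdots x_t]$. Let $Z_{0,t}$, $U_{0,t}$ and $W_{0,t}$ have the
columns $z_k$, $u_k$ and $w_k$ for $0\le k<t$.

\begin{assumption}[Bounded, exciting data]\label{as:PE}
There are $\bar z,\gamma>0$ such that $\norm{z_k}\le\bar z$ for all $k$, and the
input Hankel matrix of depth $n+1$ satisfies
$\underline\sigma(\mathcal H_{n+1}(U_{0,t}))\ge\gamma\sqrt{t(n+1)}$ for all
$t\ge t_0$.
\end{assumption}

These are the conditions of \cite[Assumption~1 and Proposition~8]{Li}. The only
result we import is the robust fundamental lemma \cite{Coulson,Zhao}, in the
form also used in \cite{Li}: there are constants $\zeta>0$, depending on
$(A,B)$, and $\omega\ge0$, depending on $A$, such that Assumption~\ref{as:PE}
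and $\gamma/\kappa\ge2\omega/\zeta$ imply
\begin{equation}\label{eq:RFL}
\underline\sigma(Z_{0,t})\ge\sqrt t\,\gamma\zeta/2,\qquad t\ge t_0 .
\end{equation}

Let $J=[I_n~{-\bar K^\top}]^\top$ and $E=[0_{m\times n}~I_m]$, and define
\[
\Theta=[A~B],\quad \hat\Theta_t=X_{1,t}Z_{0,t}^\dagger,\quad
\Phi=J\Theta,\quad \hat\Phi_t=J\hat\Theta_t .
\]
The matrix $\Phi$ is stable, since it has the same nonzero eigenvalues as
$\Theta J=A-B\bar K$. For stable $F$, let
$\Ly_F(X)=\sum_{i\ge0}(F^i)^\top XF^i$ be the unique solution of
$H=X+F^\top HF$. The stability of $\hat\Phi_t$ is proved in
Lemma~\ref{lem:lip}. The ILQR problem at time $t$ is to minimize, over
$Q\succeq0$, the loss
\[
f_t(Q)=\tfrac12\norm{EH_t(Q)J}^2,\quad
H_t(Q)=\Ly_{\hat\Phi_t}(\diag(Q,I_m)).
\]
The adjoint of $\Ly_F$ is $\Ly_{F^\top}$. Hence the gradient of $f_t$ is
\begin{equation}\label{eq:G}
G_t(Q)=\Big[\Ly_{\hat\Phi_t^\top}
\big(\overline{E^\top EH_t(Q)JJ^\top}\big)\Big]_{11},
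\end{equation}
where $[\cdot]_{11}$ is the leading $n\times n$ block. As $f_t$ is a convex
quadratic, $G_t$ is affine and monotone.

Given $Q_t\succ0$ and a barrier parameter $\mu_t>0$, the algorithm computes
$Q_{t+1}\in\mathbb S^n$ from
\begin{equation}\label{eq:step}
G_{t+1}(Q_{t+1})+W^{-1}(Q_{t+1}-Q_t)W^{-1}=\mu_tQ_t^{-1}.
\end{equation}
Here $W\succ0$ is the unique solution of $WG_{t+1}(Q_t)W=Q_t$, which exists when
$G_{t+1}(Q_t)\succ0$. This is the update of \cite{Li}, indexed as in the proof
of its Theorem~2. Indeed, the variables $H$ and $Z$ there only serve to evaluate
\eqref{eq:G}, the dual iterate is $S_t=G_t(Q_t)$, and the intermediate matrix
$\bar S_t$ is $G_{t+1}(Q_t)$.

Centrality is measured by
\[
\delta(Q,S;\mu)=\norm{I-Q^{1/2}SQ^{1/2}/\mu},\quad
\delta_t=\delta(Q_t,S_t;\mu_t).
\]
Thus $\delta^2=\sum_i(\lambda_i-1)^2$, where the $\lambda_i$ are the eigenvalues
of $QS/\mu$, in agreement with \cite{Li}. When $Q_t,S_t\succeq0$, convexity
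gives $f_t(Q_t)-f_t(Q)\le\ip{S_t}{Q_t-Q}\le\ip{Q_t}{S_t}$ for all $Q\succeq0$.
The goal is to keep $\delta_t$ small while the duality gap $\ip{Q_t}{S_t}$ tends
to zero.

\section{Convergence of Adaptive Off-Policy ILQR}\label{sec:conv}
We analyze one step for a fixed loss, then bound the change of the gradient
caused by new data, and finally combine the two.

\subsection{Analysis of One Full NT Step}
For $0<\theta\le1$ and $d\ge0$, define
\[
p(\theta,d)=\frac{\frac12d^4+(1-\theta)d^2+n(1-\theta)^2}{\theta^2}.
\]
This function decreases in $\theta$ and increases in $d$.

\begin{lemma}\label{lem:NT}
Let $G$ be affine and monotone, $Q\succ0$, $S=G(Q)$ and
$\delta(Q,S;\mu)\le d\le\frac12$. Then $S\succ0$. With $W\succ0$ given by
$WSW=Q$, the equation
\begin{equation}\label{eq:NT}
G(Q_+)+W^{-1}(Q_+-Q)W^{-1}=\mu Q^{-1}
\end{equation}
has a unique solution $Q_+\in\mathbb S^n$. Both $Q_+$ and $S_+=G(Q_+)$ are
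positive definite, $\ip{Q_+}{S_+}\le(n+\frac18)\mu$, and
\begin{equation}\label{eq:two}
\frac{n(1-\theta)^2}{\theta^2}\le\delta(Q_+,S_+;\theta\mu)^2\le p(\theta,d),
\quad 0<\theta\le1 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The eigenvalues of $QS/\mu$ are at least $\frac12$, so $S\succ0$. The linear
part of \eqref{eq:NT} is a monotone map plus a positive definite one, and is
therefore invertible. Set
\begin{align*}
\sqrt\mu\,V&=W^{-1/2}QW^{-1/2}=W^{1/2}SW^{1/2},\\
\sqrt\mu\,X&=W^{-1/2}(Q_+-Q)W^{-1/2},\\
\sqrt\mu\,Y&=W^{1/2}(S_+-S)W^{1/2},
\end{align*}
and let $P=X+Y$ and $N=X-Y$. Then \eqref{eq:NT} reads $P=V^{-1}-V$, and
monotonicity gives $\ip XY\ge0$. Since $V^2$ is similar to $QS/\mu$, we have
$\norm{I-V^2}\le d$ and $V\succeq I/\sqrt2$. Writing $P=V^{-1}(I-V^2)$, we get
\begin{equation}\label{eq:P}
\norm X^2+\norm Y^2\le\norm P^2=\norm N^2+4\ip XY\le2d^2 .
\end{equation}
In particular $\norm X,\norm Y\le1/\sqrt2$, so $V+X\succeq0$ and $V+Y\succeq0$.

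Let $T=(V+X)(V+Y)-I$. From $V^2+VP=I$ we obtain
$\overline T=\overline{XY}=\frac14(P^2-N^2)$. Since $\ip{P^2}{N^2}\ge0$,
\eqref{eq:P} yields
\[
\norm{\overline T}^2\le\frac{\norm P^4+\norm N^4}{16}\le\frac{d^4}2,\quad
0\le\tr T=\ip XY\le\frac{d^2}2 .
\]
So $I+T$ has a positive definite symmetric part and is nonsingular. Its two
factors are therefore positive definite, and so are the matrices $Q_+$ and
$S_+$, which are congruent to them.

Finally, $Q_+S_+/\mu$ is similar to $I+T$. Hence
$\ip{Q_+}{S_+}=(n+\tr T)\mu\le(n+\frac18)\mu$, the eigenvalues of $T$ are real,
and
\[
\theta^2\delta(Q_+,S_+;\theta\mu)^2
=\tr (T^2)+2(1-\theta)\tr T+n(1-\theta)^2 .
\]
As $0\le\tr (T^2)=\norm{\overline T}^2-\norm{T-\overline T}^2\le d^4/2$, this
proves \eqref{eq:two}.
\end{IEEEproof}

\subsection{Variation of the Gradient with Online Data}
As in \cite{Li}, let $h_1=1+\norm{\bar K}_2$, $h_2=1+\norm\Phi_2$ and
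$h_3=\max\{\norm{\Ly_\Phi(I)}_2,\norm{\Ly_{\Phi^\top}(I)}_2\}$. Note that
$\norm J_2\le h_1$ and $h_2,h_3\ge1$. Put
\[
\epsilon=\frac{2h_1\kappa}{\gamma\zeta},\qquad \ell=6h_1^2h_2h_3^3 .
\]
From now on, Assumption~\ref{as:PE} is in force and the SNR satisfies
\begin{equation}\label{eq:SNR}
\frac\gamma\kappa\ge\frac2\zeta\max\{\omega,\;16h_1h_2h_3\}.
\end{equation}
Thus \eqref{eq:RFL} holds and $\epsilon\le1/(16h_2h_3)$.

\begin{lemma}\label{lem:data}
There is a constant $h_4>0$ such that, for $t\ge t_0$,
\[
\norm{\hat\Phi_t-\Phi}_2\le\epsilon,\qquad
\norm{\hat\Phi_{t+1}-\hat\Phi_t}_2\le h_4/t .
\]
One may take $h_4=\epsilon r(1+r)$, where $r=2\bar z/(\gamma\zeta)$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:RFL} and $\norm{W_{0,t}}_2\le\kappa\sqrt t$, the error
$\hat\Theta_t-\Theta=W_{0,t}Z_{0,t}^\dagger$ has spectral norm at most
$2\kappa/(\gamma\zeta)$. Subtracting the normal equations at times $t$ and $t+1$
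gives the recursive least-squares identity
\[
(\hat\Theta_{t+1}-\hat\Theta_t)Z_{0,t+1}Z_{0,t+1}^\top
=\big(w_t+(\Theta-\hat\Theta_t)z_t\big)z_t^\top .
\]
The right side has norm at most $\kappa(1+r)\bar z$. Apply \eqref{eq:RFL} once
more and multiply by $J$.
\end{IEEEproof}

\begin{lemma}\label{lem:lip}
For $t,t'\ge t_0$ and $Q\in\mathbb S^n$, the matrix $\hat\Phi_t$ is stable and
\[
\norm{G_t(Q)-G_{t'}(Q)}_2\le\ell(1+\norm Q_2)\norm{\hat\Phi_t-\hat\Phi_{t'}}_2 .
\]
\end{lemma}
\begin{IEEEproof}
Let $F$ and $F'$ lie within $\epsilon$ of $\Phi$ in the spectral norm. Both have
spectral norm at most $h_2$, so
\begin{equation}\label{eq:FF}
\norm{F^\top XF-F'^\top XF'}_2\le2h_2\norm X_2\norm{F-F'}_2 .
\end{equation}
Taking $F'=\Phi$ and $X=\Sigma:=\Ly_\Phi(I)$ gives
\[
\Sigma-F^\top\Sigma F\succeq(1-2h_2h_3\epsilon)I\succeq\tfrac78I .
\]
Multiply by $(F^i)^\top$ on the left and $F^i$ on the right, and sum over $i$.
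The sum telescopes to give $\sum_i(F^i)^\top F^i\preceq\frac87\Sigma$, so $F$ is
stable. Since $\Ly_F$ preserves the order $\succeq$, its operator norm on
symmetric matrices with $\norm\cdot_2$ is at most $\beta=\frac87h_3$.

With $H'=\Ly_{F'}(X)$, subtracting the two Lyapunov equations gives
\[
\Ly_F(X)-\Ly_{F'}(X)=\Ly_F(F^\top H'F-F'^\top H'F').
\]
By \eqref{eq:FF}, $\Ly_F-\Ly_{F'}$ has norm at most
$2h_2\beta^2\norm{F-F'}_2$. The same bounds hold for the transposes. In
\eqref{eq:G}, two such operators act on $\diag(Q,I_m)$, with a fixed map of norm
at most $h_1^2$ between them. Changing them one at a time gives the constant
$4h_1^2h_2\beta^3\le\ell$.
\end{IEEEproof}

\subsection{Convergence Analysis of the Online Algorithm}
\begin{assumption}[Slater condition with margin]\label{as:Slater}
There are $\tilde Q\succ0$ and $\tau_s\ge2\ell\epsilon$ such that
$\tilde S=G_{t_0}(\tilde Q)$ satisfies
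\[
\tilde\sigma:=\lambda_{\min}(\tilde S)-\tau_s(1+\norm{\tilde Q}_2)>0 .
\]
\end{assumption}

Assumption~3 of \cite{Li} is the special case
$\tau_s=128h_1^2h_3^3(h_2+\epsilon)\epsilon$. Let
$g=\ip{\tilde Q}{\tilde S}+\tau_s(1+\norm{\tilde Q}_2)\tr\tilde Q$. For
$\mu_0,\bar\mu>0$, define
\begin{equation}\label{eq:eta}
R=\frac{g+(n+\frac12\sqrt n)\bar\mu}{\tilde\sigma},\qquad
\eta=\frac{\ell h_4R(1+R)}{\mu_0}.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:PE} and \ref{as:Slater} and \eqref{eq:SNR} hold, and let
$0<c\le\frac12-\eta$. Let $t\ge t_0$ be such that $0<\mu_{t+1}\le\mu_t$ and
\begin{equation}\label{eq:mu}
\mu_0/t\le\mu_t\le\bar\mu,\qquad p(\mu_{t+1}/\mu_t,\,c+\eta)\le c^2 .
\end{equation}
If $Q_t\succ0$ and $\delta_t\le c$, then the update \eqref{eq:step} is well
defined, $Q_{t+1},S_{t+1}\succ0$, and
\[
\delta_{t+1}\le c,\qquad \ip{Q_{t+1}}{S_{t+1}}\le(n+\tfrac18)\mu_t .
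\]
\end{theorem}
\begin{IEEEproof}
\textbf{(i) Bound for $Q_t$.} Let $\hat S=G_t(\tilde Q)$. By
Lemmas~\ref{lem:data} and \ref{lem:lip},
$\norm{\hat S-\tilde S}_2\le\tau_s(1+\norm{\tilde Q}_2)$, so
$\hat S\succeq\tilde\sigma I$ and $\ip{\tilde Q}{\hat S}\le g$. From
$\delta_t\le\frac12$ we get $S_t\succ0$ and
$\ip{Q_t}{S_t}\le(n+\frac12\sqrt n)\mu_t$. Expanding
$\ip{Q_t-\tilde Q}{S_t-\hat S}\ge0$ now gives
\[
\tilde\sigma\tr Q_t\le\ip{Q_t}{\hat S}+\ip{\tilde Q}{S_t}
\le\ip{Q_t}{S_t}+\ip{\tilde Q}{\hat S}\le\tilde\sigma R .
\]

\noindent\textbf{(ii) Effect of the new sample.} Let
$D=G_{t+1}(Q_t)-G_t(Q_t)$. The same two lemmas give
$\norm D_2\le\ell(1+R)h_4/t$. Since
$\norm{Q_t^{1/2}DQ_t^{1/2}}\le\norm D_2\tr Q_t$ and $t\mu_t\ge\mu_0$,
\[
\delta(Q_t,G_{t+1}(Q_t);\mu_t)\le\delta_t+R\norm D_2/\mu_t\le c+\eta .
\]

\noindent\textbf{(iii) The NT step.} Apply Lemma~\ref{lem:NT} with $G=G_{t+1}$,
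$d=c+\eta$ and $\theta=\mu_{t+1}/\mu_t$.
\end{IEEEproof}

\begin{corollary}[Non-asymptotic convergence]\label{cor:rate}
Let Assumptions~\ref{as:PE} and \ref{as:Slater} and \eqref{eq:SNR} hold. Fix
integers $t_1\ge t_0$ and $1\le k_0\le t_1$, and let
$\mu_t=\mu_0/(t-t_1+k_0)$ and $\bar\mu=\mu_0/k_0$. Suppose that
\begin{equation}\label{eq:k0}
0<c\le\tfrac12-\eta,\qquad p\big(\tfrac{k_0}{k_0+1},c+\eta\big)\le c^2 .
\end{equation}
If $Q_{t_1}\succ0$ and $\delta_{t_1}\le c$, then $\delta_t\le c$ for all
$t\ge t_1$, and
\[
\ip{Q_{t_1+k}}{S_{t_1+k}}\le\frac{(n+\frac18)\mu_0}{k+k_0-1}
\le\frac{9n\mu_0}{8k},\qquad k\ge1 .
\]
Condition \eqref{eq:k0} holds with $c=\frac25$ whenever $\eta\le\frac1{10}$ and
$k_0\ge5\sqrt n$.
\end{corollary}
\begin{IEEEproof}
The ratio $\mu_{t+1}/\mu_t$ increases with $t$, so \eqref{eq:mu} holds for all
$t\ge t_1$ and Theorem~\ref{thm:main} applies inductively. If $k_0\ge5\sqrt n$,
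the three terms of $p(\frac{k_0}{k_0+1},\frac12)$ are at most $0.045$, $0.06$
and $0.04$, whose sum is below $(\frac25)^2$.
\end{IEEEproof}

The bound $9n\mu_0/(8k)$ is that of \cite[Proposition~9]{Li}. The choice
$t_1=t_0$ shifts the schedule and gives the bound from the first step. The
choice $t_1=t_0+k_0$ keeps the schedule $\mu_0/(t-t_0)$ of \cite{Li} and starts
later.

\section{Relation to the Original Statement}\label{sec:orig}
In this section, $\tau_s$ has the value used in \cite{Li} and
$\mu_t=\mu_0/(t-t_0)$. Let $h_6$ be the largest root $y$ of
\begin{equation}\label{eq:h6}
\tilde\sigma y-\frac{\mu_0}{t_0}\log y
=h_5:=g+\frac{\mu_0}{t_0}\max\{0,-\log\det\tilde Q\}.
\end{equation}
(In \cite{Li} this root is written with the Lambert function. We read $h_5$ for
the $h_4$ printed in that formula, as step (iv) of the proof there requires.)
Let
\begin{align*}
h_7&=\frac{64\sqrt n}{\mu_0}h_1^2h_3^3h_4(h_2+\epsilon)(1+h_6)h_6,
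\qquad c=\tfrac12-h_7,\\
\mathcal A(c)&=\frac{8n+1-\sqrt{(64c-2)n+18c+1}}{8(n-c)} .
\end{align*}
Theorem~2 of \cite{Li} asserts that $\delta_t\le c$ implies $\delta_{t+1}\le c$,
provided that $c>0$, $\mathcal A(c)\le\frac12$, and $\gamma/\kappa$ meets four
thresholds. Two of these are $2\omega/\zeta$ and
$\tau_3=\frac{8h_1}\zeta\big(2h_2h_3+(h_3+4h_2^2h_3^2)^{1/2}\big)$, which
together imply \eqref{eq:SNR}.

By the quadratic formula, $\mathcal A(c)$, when real, is the smaller of the two
positive roots $\theta$ of $p(\theta,\frac12)=c$. Hence
\[
\mathcal A(c)\le\tfrac12\quad\Longrightarrow\quad
c\ge p(\tfrac12,\tfrac12)=n+\tfrac58 ,
\]
which contradicts $c\le\frac12$. So the printed theorem is true, but only
because it applies to no system. The next corollary gives its conclusion with
that hypothesis relaxed. The proof is a comparison of $\eta$ with $h_7$ and is
given in the Appendix.

\begin{corollary}\label{cor:orig}
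Keep the hypotheses and constants of \cite[Theorem~2]{Li}, but relax
$\mathcal A(c)\le\frac12$ to $\mathcal A(c)<1$. Then $Q_t\succ0$ and
$\delta_t\le\frac12-h_7$ imply $Q_{t+1}\succ0$ and
$\delta_{t+1}\le\frac12-h_7$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\mu_t\le\min\{\mu_0/t_0,\,e\tilde\sigma\}$ and
$p(\mu_{t+1}/\mu_t,\frac12)\le c^2$;
\item[(b)] $t$ is sufficiently large.
\end{enumerate}
\end{corollary}

\begin{remark}
Case (a) lists the inequalities on which the estimates in \cite{Li} rely. There,
$\mu_t$ is replaced by $\mu_0/t_0$ to obtain $h_5$ and $h_6$. The terms
$\tilde\sigma\lambda-\mu_t\log\lambda$ for $n-1$ eigenvalues $\lambda$ of $Q_t$
are discarded, and these are nonnegative for all $\lambda>0$ exactly when
$\mu_t\le e\tilde\sigma$. Finally, the computation in \cite[Theorem~1]{Li}
bounds $\delta^2$, rather than $\delta$, by $p(\theta,\frac12)$, so it needs
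$p(\theta,\frac12)\le c^2$. The argument in \cite{Li} also takes for granted
that the iterates lie in a level set of the barrier function. Step (i) of
Theorem~\ref{thm:main} removes that premise.
\end{remark}

\begin{remark}
Some restriction on $t$ is unavoidable. The lower bound in \eqref{eq:two} uses
only $\tr T=\ip XY\ge0$ and the fact that $T$ has real eigenvalues. It therefore
holds whenever the step is defined and $Q_{t+1}\succ0$, and it gives
$\delta_{t+1}\ge\sqrt n/(t-t_0)$. Thus $\delta_{t+1}\le c$ fails for every system
when $t-t_0<\sqrt n/c$. For the same reason, the order $\sqrt n$ of $k_0$ in
Corollary~\ref{cor:rate} cannot be improved.
\end{remark}

\section{Illustrative Example}\label{sec:ex}
We check that our hypotheses can hold in the presence of noise. Take $n=m=1$,
$A=\frac12$, $B=1$ and $\bar K=\frac14$. For the exact model, the gradient is
$\frac{16}{225}(Q-\frac78)$. Let $x_0=0$ and $\kappa\le1$, and let the input
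repeat the pattern $1,1,-1,-1$. Then $|x_k|\le4$ and
$\underline\sigma(\mathcal H_2(U_{0,t}))^2\ge t-2$, so Assumption~\ref{as:PE}
holds with $t_0=5$ and $\gamma=\frac12$.

Choose $t_1=k_0=5$, $\tilde Q=Q_5=1$, $\tau_s=2\ell\epsilon$ and
$\mu_0=5G_5(1)$, so that $\delta_5=0$. As $\kappa\to0$, we have
$\epsilon,h_4\to0$, $G_5(1)\to\frac2{225}$, $R\to\frac52$ and $\eta\to0$,
uniformly over the noise sequences. Hence Corollary~\ref{cor:rate} applies with
$c=\frac25$ for all sufficiently small $\kappa>0$.

\section{Conclusion}\label{sec:con}
The convergence of the online IRL algorithm of \cite{Li} was derived from the
monotonicity of the gradient and its Lipschitz dependence on the estimated
model. Monotonicity controls both the NT step and the size of the iterates.
The Lipschitz bound shows that a new sample moves the gradient by
$\mathcal O(1/t)$, which a barrier parameter of the same order can absorb. The
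$\mathcal O(1/k)$ rate follows once the harmonic schedule is offset by order
$\sqrt n$ steps.

\appendix[Proof of Corollary~\ref{cor:orig}]
We apply Theorem~\ref{thm:main} with $\bar\mu=\mu_t$, noting that
$\mu_t\ge\mu_0/t$. Put $y=h_6$, $a=g/\tilde\sigma$, $M=\mu_t/\tilde\sigma$,
$M_0=\mu_0/(t_0\tilde\sigma)$ and $b=\max\{0,-\log\det\tilde Q\}$. Then
$R=a+(n+\frac12\sqrt n)M$, and \eqref{eq:eta} shows that, for $\lambda\ge1$,
\begin{equation}\label{eq:cmp}
R\le\lambda y\quad\Longrightarrow\quad
\eta\le\frac{6\lambda^2}{64\sqrt n}\,h_7 .
\end{equation}
Since $\tr\tilde Q\le a$, the arithmetic--geometric mean inequality gives
$b\ge n\log(n/a)$. Together with $b\ge0$, this implies $b+\log a\ge0$. By
\eqref{eq:h6}, $y$ is the largest zero of the convex function
$v\mapsto v-a-M_0(b+\log v)$. This function tends to infinity with $v$, is
nonpositive at $a$, and is smallest at $M_0$. Therefore $y\ge\max\{a,M_0\}$.

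(a) Here $M\le\min\{M_0,e\}$. For $n=1$ and $n=2$, the bound $M\le y$ gives
$R\le2.5y$ and $R\le3.71y$, respectively. For $n\ge3$, we use
$\log(n/a)\ge1-a/n$ and $\log n\ge1$ to get
\begin{align*}
y&\ge a+M(b+\log a)\\
&\ge a+M\big((n-1)\log(n/a)+\log n\big)\\
&\ge a+nM-M(1-\tfrac1n)a .
\end{align*}
Hence $nM\le y+\big(e(1-\frac1n)-1\big)a\le e(1-\frac1n)y$. Since
$(1-\frac1n)(1+\frac1{2\sqrt n})\le\frac{17}{16}$, it follows that
$R\le(1+\frac{17}{16}e)y\le3.9y$. In all three cases \eqref{eq:cmp} gives
$\eta\le h_7$. Thus $c+\eta\le\frac12$, and \eqref{eq:mu} holds because $p$
increases in its second argument.

(b) As $t\to\infty$, we have $R\to a\le y$. By \eqref{eq:cmp}, eventually
$\eta\le h_7/10\le\frac1{20}$. The hypothesis $\mathcal A(c)<1$ gives
$c>p(1,\frac12)=\frac1{32}$. On $[\frac1{32},\frac12]$ we have
$(c+\frac1{20})^2<\sqrt2\,c$, by convexity and a check of the endpoints. This
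means that $p(1,c+\frac1{20})<c^2$. Since $\mu_{t+1}/\mu_t\to1$, condition
\eqref{eq:mu} holds for all large $t$. \hfill$\blacksquare$

\end{document}
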